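# A Counting Proof of Greedy Optimality in Minimum-Switch Identification Under ℓ∞ Bounded Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—This note concerns the identification of switched affine models from a finite input/output record, given bounds on the model orders and on the ℓ∞ norm of the noise. Ozay, Sznaier, Lagoa and Camps proved that a greedy sequence of linear feasibility tests explains such a record with the fewest switches. We give a four-sentence proof of their theorem, under the same hypotheses and without induction. Each failed test marks a window in which every feasible model must switch, and no switch can serve two windows. Counting disjoint obstructions in this way is a classical device, applied here to the identification problem. The same count determines the exact range of each switching time over all minimum-switch models.**

***Index Terms*—Greedy algorithms, hybrid systems, segmentation, set membership identification.**

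## I. Introduction and Motivation

A switched affine system alternates among several affine difference equations. Identifying one from noisy data requires estimating both the equations and the times at which each is active, and several natural formulations of this task are computationally hard (see [1], [2]). Ozay, Sznaier, Lagoa and Camps [3] isolated a tractable one. If the noise is bounded in ℓ∞ and the cost is the number of switches, then it is optimal to keep one submodel for as long as the data allow and to start another only when forced.

Rules of this kind have a long history in segmentation. The authors of [3] credit the sliding window method described in [4]. Related algorithms fit straight lines to data with a prescribed tolerance [5], [6], and segment trajectories under criteria inherited by subintervals [7]. Optimality is commonly established by induction. The proof in [3] fixes an optimal partition and compares the endpoints of overlapping greedy and optimal intervals. It propagates this comparison by an induction that tracks an index in each partition, and then converts the last endpoint inequality into a bound on the number of switches. The argument in [6] proceeds by induction on the number of segments.

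The purpose of this note is to prove the main result of [3], its Theorem 1, without comparing two partitions. The tests that succeed supply a model, and the tests that fail show directly that no model has fewer switches.

The counting idea is not new. It is the elementary half of Gallai's theorem that the fewest points meeting a finite family of intervals equals the largest number of disjoint members (see [8]). It also underlies the phase argument for paging [9]. The closest use in a regression setting that we know of is due to Fryzlewicz [10], who bounds the number of change points from below by finding intervals on which no single linear model fits. We have not found the theorem of [3] proved in this way. The simplification we claim is over the inductive proofs above, and we claim no improvement on the classical device itself. No result from these references is used in our proofs.

## II. Preliminaries

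### Notation and Definitions

| Symbol | Meaning |
|---|---|
| $[a,b]$, $(a,b]$, $[a,b)$ | intervals of integers |
| $u,\ y,\ \eta$ | input, output and noise |
| $n_u,\ n_y$ | given bounds on the model orders |
| $\epsilon\ge 0$ | given bound on $\Vert\eta\Vert_\infty$ |
| $[t_0,T]$ | identification horizon, with $t_0=\max(n_y,n_u)\le T$ |

The models under consideration have the form

$$y(t)=\mathbf r(t)^T\mathbf p(t)+\eta(t),\qquad |\eta(t)|\le\epsilon,\qquad t\in[t_0,T], \tag{1}$$

where $\mathbf p(t)$ holds the coefficients of the submodel active at time $t$, and

$$\mathbf r(t)=[\,y(t-1),\dots,y(t-n_y),\,u(t-1),\dots,u(t-n_u),\,1\,]^T$$

is formed from the measurements. Submodels of lower order are included by padding with zeros. The coefficient vectors compatible with sample $t$ form the set

$$\mathcal S_t=\{\mathbf q:\ |y(t)-\mathbf r(t)^T\mathbf q|\le\epsilon\}. \tag{2}$$

*Definition 1:* A vector *fits* an interval if it belongs to $\mathcal S_t$ for every $t$ in that interval. An interval is *consistent* if some vector fits it.

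*Definition 2:* A sequence $\{\mathbf p(t)\}_{t=t_0}^T$ is *feasible* if $\mathbf p(t)\in\mathcal S_t$ for all $t$. It *switches* at $t\in(t_0,T]$ if $\mathbf p(t)\ne\mathbf p(t-1)$.

Every single instant is consistent, since $[0,\dots,0,y(t)]^T\in\mathcal S_t$.

## III. Problem Statement

*Problem 1:* **[Fewest Switches]** Given the data, $n_u$, $n_y$ and $\epsilon$, find a feasible sequence whose number of switches attains

$$k^*=\min\big\{\#\{t\in(t_0,T]:\mathbf p(t)\neq\mathbf p(t-1)\}\ :\ \mathbf p\text{ feasible}\big\}. \tag{3}$$

This is the sparsification problem (4) of [3] for ℓ∞ bounded noise. Counting changes of a mode signal, as in Problem 2 of [3], gives the same minimum. Indeed, the coefficients can change only when the mode does, and any feasible sequence becomes a switched model with the same switches once each of its distinct values is given its own mode.

## IV. Identification With the Fewest Switches

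### A. Optimality of the Greedy Algorithm

Table I restates the algorithm of [3]. Each of its $T-t_0+1$ tests is a linear feasibility problem in $n_y+n_u+1$ unknowns. We call the returned intervals $I_0,\dots,I_k$ *blocks*.

**TABLE I. The Greedy Algorithm of [3]**

| Step | Action |
|---|---|
| 1 | Set $k=0$ and $\tau_0=t_0$. |
| 2 | For $i=t_0,\dots,T$, test whether the window $[\tau_k,i]$ is consistent. If it is not, increase $k$ by one and then set $\tau_k=i$. |
| 3 | Return $k$, the blocks $I_j=[\tau_j,\tau_{j+1})$ for $0\le j<k$, and $I_k=[\tau_k,T]$. |

*Theorem 1 ([3]):* For every finite data record and every ℓ∞ noise bound $\epsilon\ge0$, the algorithm of Table I returns $k=k^*$. Each block is consistent, and choosing one fitting vector on each block solves Problem 1.

*Proof:* Each block is consistent, since it is either a single instant or the window that passed the test at the block's last instant. Choosing one fitting vector on each block therefore gives a feasible sequence with at most $k$ switches.

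Conversely, each window $[\tau_{j-1},\tau_j]$, $1\le j\le k$, failed its test, so a feasible sequence cannot be constant on it and must switch at some time in $(\tau_{j-1},\tau_j]$. These $k$ sets are disjoint, so every feasible sequence has at least $k$ switches. ■

*Remark 1:* The proof uses nothing about the sets $\mathcal S_t$ except that they are nonempty. It therefore also covers multi-input multi-output models with an affine term and separate constraints $\eta(t)\in\mathcal N_t\neq\emptyset$ at each instant. The tests are convex when the sets $\mathcal N_t$ are. The proof does not cover noise descriptions that couple different instants, such as a bound on total energy, because vectors fitted on different blocks can then no longer be combined freely.

### B. Location of the Switches

This subsection is not needed for Theorem 1. It shows that the same count also locates the switches.

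Run the algorithm on the sets (2) in the reverse order $\mathcal S_T,\dots,\mathcal S_{t_0}$. Reversal preserves the number of switches of a sequence, so by Theorem 1 and Remark 1 this run also returns $k+1$ blocks. Let $t_0=\beta_0<\beta_1<\dots<\beta_k$ be their left endpoints in the original time, and put $\beta_{k+1}=T+1$. The windows that fail in this run are $[\beta_j-1,\beta_{j+1}-1]$ for $1\le j\le k$.

Bracketing switches between a forward and a backward run is suggested in [3, Remark 1], and similar ranges serve as confidence intervals for change points in [11]. For minimum-switch models the bracket is exact.

*Corollary 1:* Let $1\le j\le k$. A time $s$ is the $j$th switching time of some solution of Problem 1 if and only if $\beta_j\le s\le\tau_j$.

*Proof:* A solution has exactly $k$ switches, with at least one in each of the $k$ disjoint sets $(\tau_{i-1},\tau_i]$. By the same reasoning applied to the backward run, it has at least one in each of the $k$ disjoint sets $[\beta_i,\beta_{i+1})$. Its $j$th switching time $s_j$ thus satisfies

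$$\tau_{j-1}<s_j\le\tau_j,\qquad \beta_j\le s_j<\beta_{j+1}, \tag{4}$$

which proves necessity.

For sufficiency, let $\mathbf p^f$ and $\mathbf p^b$ be solutions built on the forward and backward blocks. Each has $k$ switches, so their switching times are exactly $\tau_1,\dots,\tau_k$ and $\beta_1,\dots,\beta_k$, respectively. Applying (4) to both gives $\tau_{j-1}<\beta_j\le\tau_j<\beta_{j+1}$. Given $s\in[\beta_j,\tau_j]$, follow $\mathbf p^f$ for $t<s$ and $\mathbf p^b$ for $t\ge s$. The resulting sequence is feasible and can switch only at the $k$ times

$$\tau_1<\dots<\tau_{j-1}<s<\beta_{j+1}<\dots<\beta_k .$$

By Theorem 1 it switches at all of them. Hence it solves Problem 1, and $s$ is its $j$th switching time. ■

Corollary 1 applies to the system that generated the data provided that this system satisfies (1) and has exactly $k^*$ switches. The next example shows that the last condition cannot be dropped.

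*Example 1:* Let $n_y=n_u=0$, so that $\mathbf r(t)=1$ and $t_0=0$. Take $\epsilon=1$ and outputs $0,0,0,3$. Then $\mathcal S_0=\mathcal S_1=\mathcal S_2=\{q:|q|\le1\}$ and $\mathcal S_3=\{q:|q-3|\le1\}$, so $k^*=1$ and $\beta_1=\tau_1=3$. The same data are generated by the parameters $0,1,1,3$ with noise $0,-1,-1,0$. That system has two switches, and the first occurs at $t=1$, outside the bracket.

## V. Conclusions

Under ℓ∞ bounded noise, a run of the greedy algorithm of [3] contains its own proof of optimality. Its $k+1$ blocks give a model with at most $k$ switches, and its $k$ failed windows force $k$ distinct switches in every feasible model. Combined with a backward run, the same windows give the exact range of each switching time among minimum-switch models. The identifiability results and convex relaxations in [3] address separate questions and were not considered here.
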